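# Point Sets with Many Chebyshev Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Chebyshev line of a finite set in $\mathbf R^n$ is a local minimizer of the largest distance from the points to a line. For every fixed $n\ge3$, sets of $m$ points with $\Omega(m^{\lfloor 3(n-1)/2\rfloor})$ Chebyshev lines are constructed. These lines are strict local minimizers, have exactly $2n-1$ active points, and survive small perturbations of the set. For every fixed $n\ge6$, a second construction gives a finite set of $\Omega(m^{n-5})$ global minimizers.

*Key words and phrases:* Chebyshev approximation, Smallest enclosing cylinder, Local minima, Line transversals.

## 1. Introduction and Motivation

Fitting a line to $m$ points of $\mathbf R^n$ so that the largest distance is minimal is a nonconvex problem. Streng and Wetterling [8] gave conditions for local optimality. They noted that there may be several local minimizers, and that even the global one need not be unique. We ask how many there can be. The answer limits what any refinement of the local conditions can achieve, since no necessary condition for local optimality can discard a true local minimizer.

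For the global search, the position of the line is eliminated in [8], which leaves a maximum of $m$ functions of $n-1$ variables. This suggests about $m^{n-1}$ local minimizers at worst. We show that for $n\ge3$ the exponent is at least $\lfloor 3(n-1)/2\rfloor$, even if only nondegenerate minimizers are counted. For $n\ge6$ we show that the number of lines attaining exactly the global minimum can be finite and of order $m^{n-5}$. Throughout, $n$ is fixed and $m$ grows.

Section 2 fixes the terminology. Section 3 provides a polyhedral function that meets a parabolic cylinder in many isolated points. The local minimizers are constructed in Section 4 and the global ones in Section 5. Section 6 compares the examples with the sufficient condition of [8].

Schömer, Sellen, Teichmann, and Yap [5] found $\Omega(m^2)$ local and $\Omega(m)$ global minimizers in $\mathbf R^3$. In their quadratic example each point excludes a thin band of directions. This device gives $\Omega(m^{n-1})$ local minimizers in $\mathbf R^n$, and we use it too. The scaffolding construction of Giannopoulos, Knauer, and Rote [4] has $\Omega(m^{\lfloor n/2\rfloor})$ global minimizers; our exponent $n-5$ is larger for $n\ge11$. We know of no better published lower bounds. In the other direction, nondegenerate minimizers are vertices of an upper envelope in $2n-2$ variables, so Sharir's theorem [6] bounds their number by $O(m^{2n-2+\delta})$ for every $\delta>0$. We do not close the remaining gap.

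## 2. Statement of the Problem

Let $P\subset\mathbf R^n$ be finite. For a line $\ell=\{a+bt\}$ with $a^Tb=0$ and $\|b\|=1$ we have

$$
\operatorname{dist}^2(x,\ell)=\|x\|^2-2a^Tx-(b^Tx)^2+\|a\|^2. \tag{1}
$$

Put $R(\ell)=\max_{x\in P}\operatorname{dist}^2(x,\ell)$. As in [8], a local minimizer of $R$ is a *Chebyshev line*. We call a global minimizer a *best line*. Lines form a manifold of dimension $2n-2$, so the problem

$$
\text{minimize } r \quad\text{subject to}\quad \operatorname{dist}^2(x,\ell)-r\le0\quad(x\in P) \tag{2}
$$

has $2n-1$ variables.

Consider any smooth problem in $N$ variables with objective $f^0$ and finitely many constraints $f^i\le0$. A direction $\tilde\xi$ at a feasible point is *critical* if $\nabla f^i\tilde\xi\le0$ for $i=0$ and for all active $i$. We call the point a *regular corner* if exactly $N$ constraints are active and zero is the only critical direction.

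The $N+1$ gradients then positively span $\mathbf R^N$. Hence any $N$ of them are independent, the Lagrange multipliers are unique and positive, and the point is a strict local minimizer. The notion is unaffected by changes of coordinates and by multiplying the functions by positive constants. A Chebyshev line is *regular* if it comes from a regular corner of (2). This is the nondegenerate case with $2n-1$ active points described in [8, Section 4].

**Lemma 1.** *Let the functions $f^i(\xi,h)$ be continuously differentiable near $(\xi_0,0)$, and let $\xi_0$ be a regular corner for $h=0$. Then for all small $h$ there is a regular corner $\xi(h)$, and $\xi(h)\to\xi_0$ as $h\to0$.*

*Proof.* Solve the $N$ active equations by the implicit function theorem. The other constraints remain inactive, and positive spanning is an open condition. ■

The parameter $h$ may be a vector. In particular, regular Chebyshev lines persist under small perturbations of $P$.

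## 3. A Polyhedral Function with Many Contact Points

For $y\in\mathbf R^d$ write $S(y)=y_1+\dots+y_d$. The next lemma is a version of a known phenomenon. The deformed products of Amenta and Ziegler [2] have planar projections with very many vertices, and Bach, Disser, Huiberts, and Mosis [3, Theorem 3.6] place these vertices on a parabola. We prove the form we need directly, by a folding identity related to the sawtooth expansion of the square function [9].

**Lemma 2.** *Let $d\ge1$, $M\ge2$, and $s=\lceil d/2\rceil$. There are at most $(s+1)(M+1)$ affine functions $L_\nu$ on $\mathbf R^d$, a set $Y$ of $M^s$ points in the open unit ball, and $\kappa>0$ with the following properties. At each $y\in Y$ the function $\Phi=\max_\nu L_\nu$ equals $S(y)^2$, exactly $d+1$ of the $L_\nu$ attain the maximum, and*

$$
\max_{\nu\ \mathrm{active}}\ \nabla L_\nu\,\tilde y-2S(y)S(\tilde y)\ \ge\ \kappa\|\tilde y\|\qquad(\tilde y\in\mathbf R^d). \tag{3}
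$$

*Proof.* For $j=0,\dots,M$ let $\chi_j\in\{0,1\}$ be the parity of $j$, and put

$$
E_j(w,v)=(v-\chi_j)^2-(w-j)^2,\qquad T_j(w,v)=w^2-v^2+E_j(w,v).
$$

The function $T_j$ is affine. Suppose that $w\in(0,M)$ is not an integer and that $v=\operatorname{dist}(w,2\mathbf Z)$. Then $E_j(w,v)\le0$, with equality exactly for the two integers $j$ adjacent to $w$. If $\sigma=\pm1$ is the slope of $\operatorname{dist}(\cdot,2\mathbf Z)$ at $w$, the differentials of these two $E_j$ are

$$
2v(\tilde v-\sigma\tilde w)\qquad\text{and}\qquad-2(1-v)(\tilde v-\sigma\tilde w). \tag{4}
$$

First let $d=2s-1$. Take variables $w_1,\dots,w_s,u_1,\dots,u_{s-1}$ and constants $w_{s+1}=M/2$, $u_0=u_s=0$. For $1\le i\le s$ and $0\le j\le M$ define

$$
L_{ij}=sM^{2-2i}\,T_j(w_i,w_{i+1}/M)+u_i-u_{i-1}+\tfrac14M^{2-2s}.
$$

For any indices $j_1,\dots,j_s$ the squares telescope:

$$
\frac1s\sum_{i=1}^sL_{ij_i}=w_1^2+\sum_{i=1}^sM^{2-2i}E_{j_i}(w_i,w_{i+1}/M). \tag{5}
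$$

Choose $w_s,\dots,w_1\in(0,M)$ successively with $\operatorname{dist}(w_i,2\mathbf Z)=w_{i+1}/M$. There are $M$ choices at each step, none an integer. Then choose the $u_i$ so that $\max_jL_{ij}$ is the same for all $i$. By (5) the common value is $w_1^2$. This gives $M^s$ points, each with $2s=d+1$ active functions.

At such a point take a direction in which no active $L_{ij}-w_1^2$ has a positive derivative. For each $i$, the two forms (4) have opposite signs or both vanish. Since (5) holds for every choice of active indices, they all vanish. Thus $\tilde w_i=\pm\tilde w_{i+1}/M$, and $\tilde w_{s+1}=0$ gives $\tilde w=0$. Now $\tilde u_i\le\tilde u_{i-1}$ for all $i$, so $\tilde u=0$.

If $d=2s$, add a variable $u_*$ and replace each $L_{1j}$ with odd $j$ by the two functions $L_{1j}\pm u_*$. At the points above, with $u_*=0$, there are $d+1$ active functions. Averaging the two new active functions gives $\tilde w=0$ and $\tilde u=0$ as before, and then $\tilde u_*=0$.

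Finally choose linear coordinates $y$ in which $w_1=cS(y)$ for some $c>0$ and all the points lie in the open unit ball. Divide the affine functions by $c^2$. Inequality (3) follows by compactness of the unit sphere. ■

## 4. Many Local Minimizers

We work with lines close to the last coordinate axis and points close to the unit cylinder around it. For $\varepsilon>0$, vectors $p,q\in\mathbf R^{n-1}$, a unit vector $u\in\mathbf R^{n-1}$, and real $\tau,c$, put

$$
\ell(p,q)=\{(-\tfrac12\varepsilon^2p+\varepsilon tq,\ t):t\in\mathbf R\},\qquad
X(u,\tau,c)=\big((1+\tfrac12\varepsilon^2c)u,\ -\tfrac12\varepsilon\tau\big).
$$

The pair $(p,q)$ is a chart on the manifold of lines. The difference between $X$ and the point of $\ell$ with the same last coordinate is $(v,0)$, where $v=u+\frac12\varepsilon^2(cu+p+\tau q)$. Hence

$$
\begin{aligned}
\operatorname{dist}^2(X,\ell)&=\|v\|^2-\frac{\varepsilon^2(q^Tv)^2}{1+\varepsilon^2\|q\|^2}=1+\varepsilon^2\varphi+O(\varepsilon^4),\\
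\varphi&=c+u^Tp+\tau u^Tq-(u^Tq)^2 .
\end{aligned} \tag{6}
$$

In this section a term $O(\varepsilon^j)$ or $O(h^j)$ is the indicated power times a function that is analytic in all variables, also where the small parameter vanishes.

We use three families of points. The first cuts $n-2$ coordinates of $q$ into $M$ intervals each. The second offers $M$ positions for the remaining coordinate of $q$, and at each of them it produces the same concave term in $p$. The third turns this term into the contact points of Lemma 2.

**Theorem 1 (Local Minimizers).** *Let $n\ge3$ and $M\ge2$. There is a set $P\subset\mathbf R^n$ of at most $2n(M+1)$ points with at least $M^{\lfloor3(n-1)/2\rfloor}$ regular Chebyshev lines. For a suitable $r_*$, that many of them lie in distinct connected components of $\{\ell:R(\ell)\le r_*\}$.*

*Proof.* Apply Lemma 2 with $d=n-2$, so that $s=\lfloor(n-1)/2\rfloor$, and write $L_\nu(y)=c_\nu+g_\nu^Ty$. Choose $0<\theta\le\kappa/(2d)$ so that the closed balls of radius $\theta$ around the points of $Y$ are disjoint and lie in the open unit ball. By (3) and $S(\tilde y)^2\le d\|\tilde y\|^2$,

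$$
\Phi(y)-S(y)^2\ge\kappa\theta/2 \tag{7}
$$

on the boundaries of these balls. Fix $\gamma>4dM/(\kappa\theta)$.

*The points.* Let $h>0$ be small and $\varepsilon=h^3$. Split $\mathbf R^{n-1}=\mathbf R\times\mathbf R^d$, and let $\mathbf 1=(1,\dots,1)\in\mathbf R^d$. The set $P$ consists of the following points $X(u,\tau,c)$.

| Point | $u$ | $\tau$ | $c$ |
|---|---|---|---|
| $A_{ij}$ $(1\le i\le d,\ 0\le j\le M)$ | $(0,\ e_i)$ | $8j$ | $2-16j^2$ |
| $B_{j\sigma}$ $(1\le j\le M,\ \sigma=\pm1)$ | $(-\sqrt{1-d\gamma^2h^6},\ \sigma\gamma h^3\mathbf 1)$ | $h(\sigma-4j)$ | $h^2(\sigma j-2j^2)$ |
| $C_\nu$ | $(\sqrt{1-4\gamma^4h^8g_\nu^Tg_\nu},\ 2\gamma^2h^4g_\nu)$ | $0$ | $2\gamma^2h^4c_\nu$ |

There are at most $(d+s+3)(M+1)\le2n(M+1)$ of them.

*The limit problem.* Write $p=(p_0,y)$ and $q=(q_0,z)$. Fix $k\in\{1,\dots,M\}$ and replace $r,p_0,q_0$ by new variables $\rho,\pi,\omega$ through

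$$
\begin{aligned}
r&=1+\varepsilon^2h^4\rho,\qquad p_0=q_0^2+h^4\pi,\\
q_0&=hk+h^2\gamma S(y)-h^3\big(2k\gamma S(z)+\omega\big).
\end{aligned} \tag{8}
$$

For $h>0$ this is a change of coordinates. By (6), the constraints of (2) become $\varphi-h^4\rho+O(h^6)\le0$. Substitution gives

$$
\begin{aligned}
\varphi(A_{ij})&=2+y_i-(z_i-4j)^2,\\
\varphi(C_\nu)&=h^4\big(\pi+2\gamma^2L_\nu(y)\big)+O(h^5),\\
\varphi(B_{j\sigma})&=-2(q_0-hj)^2-\sigma h(q_0-hj)-h^4\pi\\
&\qquad+\sigma\gamma h^3\big[S(y)+(h\sigma-4hj+2q_0)S(z)\big]+O(h^6).
\end{aligned}
$$

For $j\ne k$ the last expression is

$$
-h^2(k-j)\big(2(k-j)+\sigma\big)+O(h^3),
$$

and the coefficient of $h^2$ is at most $-1$. For $j=k$, formula (8) cancels both $\sigma\gamma h^3S(y)$ and $-2k\sigma\gamma h^4S(z)$, which leaves

$$
\varphi(B_{k\sigma})=h^4\big(-\pi-2\gamma^2S(y)^2+\gamma S(z)+\sigma\omega\big)+O(h^5).
$$

Divide the constraints of $C_\nu$ and $B_{k\sigma}$ by $h^4$, and those of $B_{j\sigma}$, $j\ne k$, by $h^2$. All constraints now extend analytically to $h=0$. There, those of $B_{j\sigma}$ with $j\ne k$ hold strictly, and we obtain

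$$
\begin{cases}
\text{minimize }\rho\quad\text{subject to}\\
\pi+2\gamma^2L_\nu(y)\le\rho&(\text{all }\nu),\\
-\pi-2\gamma^2S(y)^2+\gamma S(z)\pm\omega\le\rho,\\
2+y_i\le(z_i-4j)^2&(1\le i\le d,\ 0\le j\le M).
\end{cases} \tag{9}
$$

This problem does not depend on $k$.

*The corners.* For $y\in Y$ and $j_1,\dots,j_d\in\{0,\dots,M-1\}$ put

$$
z_i=4j_i+\sqrt{2+y_i},\qquad\omega=0,\qquad\rho=\tfrac12\gamma S(z),\qquad\pi=\rho-2\gamma^2S(y)^2. \tag{10}
$$

Since $1<\sqrt{2+y_i}<2$, this point is feasible. The three groups of constraints in (9) have $d+1$, $2$, and $d$ active members. The total is $2d+3=2n-1$.

Let $(\tilde\rho,\tilde\pi,\tilde\omega,\tilde y,\tilde z)$ be a critical direction. Adding linearized constraints from the first two groups and using (3), we get

$$
2\gamma^2\kappa\|\tilde y\|+\gamma S(\tilde z)+|\tilde\omega|\le2\tilde\rho\le0. \tag{11}
$$

The third group gives $\tilde y_i\le2\sqrt{2+y_i}\,\tilde z_i$, whence $S(\tilde z)\ge-d\|\tilde y\|/2$. As $\gamma>d/(4\kappa)$, inequality (11) forces $\tilde y=0$. Then all $\tilde z_i\ge0$, and (11) gives $\tilde z=0$ and $\tilde\omega=\tilde\rho=0$. Finally $\pm\tilde\pi\le0$. So (10) is a regular corner.

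By Lemma 1, for small $h$ every choice of $k$, $y$, and $j_1,\dots,j_d$ yields a regular Chebyshev line. There are

$$
M\cdot M^s\cdot M^d=M^{\lfloor3(n-1)/2\rfloor}
$$

choices. The lines are distinct because the limits of $(q_0/h,y,z)$ are distinct.

*The components.* Put $\rho_*=2\gamma dM$, which exceeds every value of $\rho$ in (10), and let $r_*=1+\varepsilon^2h^4\rho_*$. For a choice $k$, $y^0\in Y$, $j_1,\dots,j_d$ consider the compact set of lines

$$
Q=\{\|y-y^0\|\le\theta,\quad 4j_i\le z_i\le4j_i+4,\quad|\pi|\le\Lambda,\quad|\omega|\le\Lambda\}.
$$

Suppose a member of $Q$ satisfies the constraints (9) with $\rho=\rho_*$. The third group keeps each $z_i$ off the endpoints of its interval. The first two groups give

$$
2\gamma^2\big(\Phi(y)-S(y)^2\big)\le4\gamma dM,
$$

so $\|y-y^0\|<\theta$ by (7) and the choice of $\gamma$. They also bound $|\pi|$ and $|\omega|$ independently of $\Lambda$. Take $\Lambda$ larger than these bounds.

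Then every boundary point of $Q$ strictly violates a constraint at $h=0$. By compactness the same holds for small $h$. Thus $R>r_*$ on the boundary of $Q$, while its interior contains the corresponding Chebyshev line, for which $R<r_*$. For small $h$ the sets $Q$ have disjoint interiors. Hence the lines lie in distinct components. ■

The set $\{R\le r_*\}$ consists of the lines meeting all closed balls of radius $\sqrt{r_*}$ centered at the points of $P$. After scaling we obtain the following.

**Corollary.** *For fixed $n\ge3$, the line transversals of $m$ unit balls in $\mathbf R^n$, allowed to overlap, can form $\Omega(m^{\lfloor3(n-1)/2\rfloor})$ connected components.*

For $n=3$ the exponent agrees with the upper bound $O(m^{3+\delta})$ of Agarwal, Aronov, and Sharir [1]. Their lower bound for the combinatorial complexity is cubic for arbitrary radii and quadratic for equal radii; see [7, Section 2] for this and related examples.

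## 5. Many Global Minimizers

Lemma 1 preserves local minimizers but not the equality of their values. For best lines we therefore need a model problem that can be realized without any error term.

Let $\alpha,\beta\in\mathbf R^{n-2}$, and consider finitely many functions

$$
G_\nu(\alpha,\beta)=c_\nu-2w_\nu^T\alpha-(w_\nu^T\beta+\tau_\nu)^2,\qquad\|w_\nu\|=\tfrac12. \tag{12}
$$

We assume that there are constants $\mu$ and $C$ such that, for every $\eta\ge0$,

$$
G_\nu(\alpha,\beta)\le\eta\ \text{ for all }\nu\quad\Longrightarrow\quad\|\alpha\|^2+\|\beta\|^2\ge\mu-C\eta. \tag{13}
$$

For $B>0$ let $\mathcal E$ be the set of pairs $(\alpha,\beta)$ with

$$
G_\nu(\alpha,\beta)\le0\ \text{ for all }\nu,\qquad\|\alpha\|^2+\|\beta\|^2=\mu,\qquad\|\beta\|^2=B,\qquad\alpha^T\beta=0.
$$

**Lemma 3.** *Assume (13) and $\mathcal E\ne\emptyset$. Then there is a set $P\subset\mathbf R^n$, with one point for each $G_\nu$ and ten further points, whose best lines are in bijection with $\mathcal E$.*

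*Proof.* For small $h>0$ put $b_*=\sqrt{1-h^2B}$ and $r_*=1+h^4(\mu-B)$. Split $\mathbf R^n=\mathbf R\times\mathbf R\times\mathbf R^{n-2}$. Let $P$ consist of the ten points

$$
(t,v,0),\qquad t\in\{0,\pm2h,\pm2\},\qquad v^2=1-h^2Bt^2, \tag{14}
$$

and the points $x_\nu=(h\tau_\nu/b_*,\,v_\nu,\,w_\nu)$, where $v_\nu>0$ is determined by $\|x_\nu\|^2=1+h^2c_\nu$.

Write the normalized parameters of an arbitrary line as

$$
a=(a_1,a_2,h^2\alpha),\qquad b=(b_1,b_2,h\beta),\qquad b_1\ge0,
$$

and set

$$
g=\|a\|^2+1-b_2^2-r_*,\qquad K=b_*^2-b_1^2=b_2^2+h^2(\|\beta\|^2-B).
$$

By (1), at the points (14) we have

$$
\operatorname{dist}^2-r_*=g+Kt^2+b_2^2(1-v^2)-2b_1b_2tv-2a_1t-2a_2v, \tag{15}
$$

and at $x_\nu$ we have

$$
\operatorname{dist}^2-r_*=h^2c_\nu+g+b_2^2-2a^Tx_\nu-(b^Tx_\nu)^2. \tag{16}
$$

For $(\alpha,\beta)\in\mathcal E$ the vectors $a=(0,0,h^2\alpha)$ and $b=(b_*,0,h\beta)$ are normalized, and $g=K=0$. Then (15) vanishes and (16) equals $h^2G_\nu(\alpha,\beta)\le0$. So $\mathcal E$ gives distinct lines with $R=r_*$. It remains to show that every line with $R\le r_*$ is one of these. Below, the constants in $O(\cdot)$ depend neither on $h$ nor on the line.

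Average (1) over the opposite points $\pm(2,v,0)$ of (14), choosing the sign of $v$ so that $b_2v\le0$. Since $v^2b_2^2\le1-b_1^2$, this gives

$$
3(1-b_1^2)+4b_1|b_2v|\le r_*-v^2=O(h^2).
$$

Consequently

$$
b_1=1+O(h^2),\qquad b_2=O(h^2),\qquad\beta=O(1). \tag{17}
$$

Next use (15) for $t=0$. For $t=\pm2h$, average it over the pairs $(t,\pm v)$ and over the pairs $\pm(t,v)$. With $v^2=1-4h^4B$ we obtain

$$
g+2|a_2|\le0,\qquad g+4h^2K+4h\max\{|a_1|,\ b_1|b_2v|\}\le0.
$$

Therefore

$$
\Delta:=-(g+h^2K)=\tfrac34|g|+\tfrac14|g+4h^2K|
$$

is nonnegative, and

$$
g,\quad h^2K,\quad a_2,\quad ha_1,\quad hb_2\quad\text{are all } O(\Delta). \tag{18}
$$

By (17), both $b^Tx_\nu$ and $h(w_\nu^T\beta+\tau_\nu)$ are $O(h)$. Their difference is $(b_1-b_*)h\tau_\nu/b_*+b_2v_\nu$, which is $O(\Delta/h)$ by (18). Their squares thus differ by $O(\Delta)$. Also $a^Tx_\nu=h^2w_\nu^T\alpha+O(\Delta)$. Since (16) is nonpositive, we conclude that

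$$
G_\nu(\alpha,\beta)\le O(\Delta/h^2)\qquad\text{for all }\nu.
$$

Moreover, $b_2^2=O(h^2)\,O(\Delta/h)=O(h\Delta)$. The definitions of $g$ and $K$, together with (13), now yield

$$
-\Delta=g+h^2K\ \ge\ h^4\big(\|\alpha\|^2+\|\beta\|^2-\mu\big)-b_2^2\ \ge\ -O(h)\Delta .
$$

For small $h$ this forces $\Delta=0$. Then all quantities in (18) vanish and all $G_\nu(\alpha,\beta)\le0$. The equations $K=0$, $g=0$, and $a^Tb=0$ say that $b_1=b_*$ and $(\alpha,\beta)\in\mathcal E$. ■

As in [4], we make independent choices in orthogonal subspaces. There each choice uses two coordinates. Here the position of the line varies together with its direction, and one coordinate suffices. The price is the two equations $\|\beta\|^2=B$ and $\alpha^T\beta=0$. We meet the first by an arithmetic progression and the second by three points that admit a whole circle of minimizers.

**Theorem 2 (Global Minimizers).** *Let $n\ge6$ and $M\ge2$. There is a set of at most $(n-4)(M+1)+13$ points in $\mathbf R^n$ for which the number of best lines is finite and at least $6M^{n-5}/(n-4)$.*

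*Proof.* Put $N=n-4$ and split $\mathbf R^{n-2}$ into $N$ coordinate axes and a plane. Each constraint will involve only one of these subspaces.

*The axes.* Let

$$
\psi(x)=\sqrt{16-x^2}+x^2/4,\qquad\xi_j=\frac{\sqrt{j/M}}{40N}\quad(1\le j\le M).
$$

The function $\psi$ is strictly convex on $[0,1]$. Take the $M-1$ affine functions that interpolate $\psi$ at consecutive nodes $\xi_j$. Add one with large negative slope through $(\xi_1,\psi(\xi_1))$ and one with large positive slope through $(\xi_M,\psi(\xi_M))$. The difference quotients of $\psi$ based at $\xi_1$ or $\xi_M$ are bounded on $[-4,4]$. Hence, for steep enough slopes, the maximum $\Psi$ of these $M+1$ functions satisfies $\Psi\ge\psi$ on $[-4,4]$, with equality exactly at the nodes.

With $w_\nu=e_i/2$, the function (12) is

$$
(c_\nu-\tau_\nu^2-\tau_\nu\beta_i)-\alpha_i-\beta_i^2/4,
$$

and the term in parentheses can be any affine function of $\beta_i$. So $M+1$ constraints express the condition $\alpha_i+\beta_i^2/4\ge\Psi(\beta_i)$. This condition implies $\alpha_i^2+\beta_i^2\ge16$, with equality exactly at the $M$ points

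$$
\beta_i=\xi_j,\qquad\alpha_i=\sqrt{16-\xi_j^2}. \tag{19}
$$

If the constraints are violated by at most $\eta$, then $(\alpha_i+\eta,\beta_i)$ satisfies them. The triangle inequality gives $\alpha_i^2+\beta_i^2\ge16-8\eta$.

*The plane.* Identify it with $\mathbf C$ and call its variables $\alpha_0,\beta_0$. For each cube root of unity $u$ take $w=u/2$, $\tau=0$, $c=1/8$. For the real inner product we have

$$
\langle u,\beta_0\rangle^2=\tfrac12|\beta_0|^2+\tfrac12\langle u,\bar\beta_0^{\,2}\rangle.
$$

The three functions (12) are therefore

$$
\tfrac18(1-|\beta_0|^2)-\langle u,\zeta\rangle,\qquad\zeta=\alpha_0+\bar\beta_0^{\,2}/8 .
$$

Suppose they are at most $\eta$, and put $D=|\beta_0|^2-1$. Since $\max_u(-\langle u,\zeta\rangle)\ge|\zeta|/2$, we get $|\zeta|\le D/4+2\eta$. Hence $D\ge-8\eta$ and

$$
|\alpha_0|\ge(1+D)/8-|\zeta|\ge(1-D)/8-2\eta.
$$

Using $|\alpha_0|^2\ge|\alpha_0|/4-1/64$, we find

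$$
|\alpha_0|^2+|\beta_0|^2\ \ge\ \frac{65}{64}+\frac{31}{32}D-\frac\eta2\ \ge\ \frac{65}{64}-9\eta .
$$

For $\eta=0$ the value $65/64$ is attained exactly when $D=0$ and $\zeta=0$, that is, on the circle

$$
\beta_0=e^{\mathrm i\vartheta},\qquad\alpha_0=-\tfrac18e^{-2\mathrm i\vartheta}. \tag{20}
$$

On this circle $\langle\alpha_0,\beta_0\rangle=-\frac18\cos3\vartheta$.

*The count.* Adding the estimates proves (13) with $\mu=16N+65/64$ and $C=8N+9$. The feasible pairs of squared norm $\mu$ are described by indices $j_1,\dots,j_N$ in (19) and an angle $\vartheta$ in (20). For them,

$$
\|\beta\|^2=1+\frac{j_1+\dots+j_N}{1600N^2M},\qquad
\alpha^T\beta=\sum_{i=1}^N\alpha_i\beta_i-\tfrac18\cos3\vartheta .
$$

The sum $j_1+\dots+j_N$ takes at most $NM$ values. Hence some value $B$ of $\|\beta\|^2$ is shared by at least $M^{N-1}/N$ index tuples. For each tuple, $0<\sum_{i=1}^N\alpha_i\beta_i\le1/10$, so exactly six angles modulo $2\pi$ give $\alpha^T\beta=0$.

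Thus $\mathcal E$ is finite and has at least $6M^{N-1}/N$ elements. We used $N(M+1)+3$ constraints, and Lemma 3 completes the proof. ■

In both theorems, points near the origin can be added without affecting the lines constructed. This gives the bounds stated in the abstract for all large $m$.

## 6. The Reach of the Optimality Conditions

Suppose a line satisfies the first-order conditions of [8] with squared radius $r$ and multipliers $\lambda_i$. With $t_i=b^Tx_i$, this means $\lambda_i\ge0$, $\sum\lambda_i=1$, and

$$
\sum\lambda_i(x_i-a-bt_i)=0,\qquad\sum\lambda_it_i(x_i-a-bt_i)=0,
$$

where the sums run over the active points. Put $\bar t=\sum\lambda_it_i$ and $V=\sum\lambda_i(t_i-\bar t)^2$. Theorem 4 of [8] guarantees the second-order condition if $0<r<r_0$, where

$$
r_0=\big(\sqrt{\|a\|^2+V}-\|a\|\big)^2\le V.
$$

The standard comparison with weighted least squares shows that this test can accept only one line.

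**Proposition.** *If $r<V$, the line is the unique best line.*

*Proof.* By the first-order conditions, the weighted mean of the active points is $\bar x=a+b\bar t$. Their weighted covariance matrix is $\Gamma=Vbb^T+W$, where $W$ is positive semidefinite, $Wb=0$, and $\operatorname{tr}W=r$. So $V$ is the largest eigenvalue of $\Gamma$, and it is simple. For a line $\ell'$ with unit direction $b'$,

$$
R(\ell')\ge\sum\lambda_i\operatorname{dist}^2(x_i,\ell')=r+V-b'^T\Gamma b'+\operatorname{dist}^2(\bar x,\ell')\ge r .
$$

Equality requires $b'=\pm b$ and $\bar x\in\ell'$. ■

The test thus recognizes at most one of the lines in Theorem 1 and none of those in Theorem 2.

A large length of the point set, in place of a large weighted variance $V$, gives no better bound on the number of local minimizers. For any $T$, add the points $(0,\dots,0,\pm T)$ to the set in Theorem 1. Their distances to the lines constructed tend to zero with $h$, so they are inactive for small $h$. The set then has diameter at least $2T$, lies in a cylinder of radius $2$, and keeps all these Chebyshev lines.

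In both constructions the lines are very close to one another, so the bounds concern exact optimization and imply no lower bound for approximation to a fixed accuracy. We have not proved matching upper bounds for the number of Chebyshev lines or of best lines.
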